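# Tracking decomposability under unrestricted edge changes

Claude

*Autonomous unpublished manuscript*

## Summary

Giudici & Green (1999) characterised the single edges whose addition to a decomposable graph leaves it decomposable. We treat arbitrary additions and deletions, without requiring the intermediate graphs to be decomposable. We first show that a simultaneous change to any set of edges at one vertex of a decomposable graph preserves decomposability if and only if two integers are equal. One is the number of triangles at that vertex, and the other comes from a one-pass recursion along a maximum cardinality search. This criterion leads to a deterministic algorithm which starts from a decomposable graph on $p$ vertices, accepts any sequence of edge changes, and decides after each whether the graph is decomposable. When it is, the algorithm supplies a junction forest with implicitly represented cliques. After $O(p^2)$ initialisation, the amortised time per change is $O(p\log p)$, against order $p^2$ for recomputation on dense graphs. A bound of $O(p^{1-\varepsilon})$ would contradict the online matrix-vector multiplication conjecture.

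*Some key words:* Chordal graph; Dynamic algorithm; Graphical model; Junction tree; Maximum cardinality search; Multiple-edge move.

## 1. Decomposable graphs and their modification

### 1·1. *Introduction*

A search over decomposable graphical models must repeatedly decide whether a modified graph is decomposable, and then find its junction tree. For one edge, deletion was settled by Frydenberg & Lauritzen (1989) and addition by Theorem 2 of Giudici & Green (1999). Both results assume that the graph is decomposable before the change.

This assumption prevents a general move from being checked edge by edge. Take the cycle on vertices $1,\ldots,6$, and replace the chords $(1,3),(3,5),(5,1)$ by $(2,4),(4,6),(6,2)$. The initial and final graphs are decomposable. However, deleting $(1,3)$ first creates the chordless cycle $1,2,3,5$, and adding $(2,4)$ first creates the chordless cycle $1,2,4,5$. By symmetry, every ordering of the six changes leaves the decomposable class at its first step.

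Later work has extended the single-edge results in two directions. The first concerns larger moves. Green & Thomas (2013) and Elmasri (2022) study the connection and disconnection of two complete sets. Closest to our work, Berry, Heggernes & Villanger (2006) characterise the admissible neighbourhoods of a new vertex through minimal separators, and spend $O(p)$ time per proposed edge in a graph with $p$ vertices.

The second direction concerns data structures. Ibarra (2008) tests and performs a single-edge change in $O(p)$ time, and Mezzini (2012) obtains $O(1)$ tests with $O(p^2)$ updates; see also Banerjee, Raman & Satti (2018). These structures require the graph to remain decomposable. Without that requirement, the best general bound known to us comes from repeating the $O(p+m)$ test of Tarjan & Yannakakis (1984), where $m$ is the number of edges. Thonmay & Morse (2026) study how the ordering used in that test responds to edge changes in an arbitrary graph, but claim no worst-case gain over recomputation.

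Our main result, Theorem 3, removes the requirement at an amortised cost of $O\{p\log(2+m/p)\}$ per change. It rests on a counting criterion for changes at one vertex, given in § 2 together with the corresponding update of the junction tree. The algorithm is described in § 3, and § 4 contains a conditional lower bound. Proofs are collected in the Appendix.

### 1·2. *Background on perfect numberings*

Graphs are finite, simple and undirected, and a clique is a maximal complete set. Given a numbering $v_1,\ldots,v_n$ of the vertices, let $P(v)$ be the set of earlier neighbours of $v$, and write
$$
B(v)=P(v)\cup\{v\},\qquad d(v)=|P(v)|,\qquad V_i=\{v_1,\ldots,v_i\}.
$$
The numbering is perfect if every $P(v)$ is complete. A graph is decomposable if and only if it has no chordless cycle of length at least four, and if and only if it has a perfect numbering (Lauritzen, 1996, Ch. 2). In particular, induced subgraphs of decomposable graphs are decomposable. Two earlier neighbours of a vertex in a perfect numbering are adjacent, which gives the following property.

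(P) In a perfect numbering, the latest vertex of a chordless path is one of its ends.

A maximum cardinality search numbering is one in which, for every $i$, no vertex outside $V_{i-1}$ has more than $d(v_i)$ neighbours in $V_{i-1}$. Such a numbering can be found in linear time, and it is perfect whenever the graph is decomposable (Tarjan & Yannakakis, 1984).

A tree of vertex sets has the junction property if the sets containing any given vertex form a subtree. A junction forest consists of one such tree on the cliques of each connected component.

Running times refer to a random access machine with words of $O(\log p)$ bits. All graphs have at most $p$ vertices and are stored as adjacency matrices.

## 2. Changing the edges at one vertex

### 2·1. *A counting criterion*

Throughout § 2, $g$ is a decomposable graph with vertex set $U$, and $g'$ is formed by adding a new vertex $x$ whose set of neighbours is $N\subseteq U$. Every change to the edges at a vertex $x$ of a decomposable graph has this form: remove $x$, and then restore it with its new neighbours. Adding or deleting a single edge is a special case.

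Let $e(N)$ be the number of edges with both ends in $N$, which is the number of triangles of $g'$ containing $x$. For a maximum cardinality search numbering $v_1,\ldots,v_n$ of $g$, define
$$
h_1=0,\qquad h_{i+1}=\min\{d(v_{i+1}),\ h_i+I(v_i\in N)\},\qquad W(N)=\sum_{i:\,v_i\in N}h_i, \tag{1}
$$
where $I$ is the indicator function.

**Theorem 1.** *Let $g$ be decomposable, with any maximum cardinality search numbering, and let $N\subseteq U$. Then $|P(v_i)\cap N|\le h_i$ for every $i$, so that $e(N)\le W(N)$. The graph $g'$ is decomposable if and only if*
$$
e(N)=W(N). \tag{2}
$$

To illustrate, let $g$ consist of the path $2,3,4,5$ and a vertex $1$ adjacent to all the others. The natural order is a maximum cardinality search numbering, with $d=(0,1,2,2,2)$. The choice $N=\{1,2\}$ gives the graph in Fig. 1 of Giudici & Green (1999).

Adding the edge $(x,4)$ gives $h=(0,1,2,2,2)$ and $W(N)=3>2=e(N)$, so decomposability is lost. Adding $(x,3)$ and $(x,4)$ together gives $W(N)=5=e(N)$, so it is preserved. Moving to $N=\{4,5\}$, by two deletions and two additions, gives $h=(0,0,0,0,1)$ and $W(N)=1=e(N)$, so it is again preserved.

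*Remark.* The admissible sets $N$ are those that are convex with respect to chordless paths, in the sense of Farber & Jamison (1986), and Berry et al. (2006) describe them by separators. The gain in (2) is that no inclusion between sets has to be checked. Its right-hand side uses only the integers $d(v)$ and the indicator of $N$. Its left-hand side can be kept up to date in any graph, decomposable or not.

### 2·2. *Updating the junction tree*

Lists of the members of all cliques can have total length of order $p^2$, so we use an implicit representation. A *vertex tree* of $g$ consists of a perfect numbering, the integers $d(v)$, and a parent $\pi(v)$ for each vertex $v$, such that
$$
P(v)\subseteq B\{\pi(v)\}. \tag{3}
$$
The parent is either an earlier vertex or an artificial root $0$, with $B(0)=\emptyset$. One valid choice is the latest member of $P(v)$, or $0$ if $P(v)$ is empty. Iterating (3) gives the following property.

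(J) If $u\in P(v)$, then $u$ is a proper ancestor of $v$, and $u\in P(w)$ for every $w\ne u$ on the tree path from $v$ to $u$.

A vertex tree occupies $O(p)$ words. The sets $P(v)$ and $B(v)$ are not stored, but membership of either is decided in constant time from the numbering and the adjacency matrix.

**Lemma 1.** *Given a vertex tree of $g$, each of the following can be obtained in $O(p)$ time:*

(i) *a junction forest of $g$, with each clique specified as a set $B(v)$;*

(ii) *a maximum cardinality search numbering with the same sets $P(v)$, for which the same parents remain valid;*

(iii) *for any $a\in U$, the number of triangles containing $a$, and a vertex tree of the graph with $a$ removed.*

Part (ii) is a form of the known correspondence between maximum cardinality search and Prim's algorithm (Blair & Peyton, 1993). Inserting a vertex is harder than removing one, since the order of many adjacent pairs may have to be reversed.

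**Theorem 2.** *Let $g$ be decomposable, with $m$ edges. Given a vertex tree of $g$, the set $N$ and the integer $e(N)$, we can decide in $O(p)$ time whether $g'$ is decomposable. If it is, a vertex tree of $g'$ can be constructed in $O\{p\log(2+m/p)\}$ time.*

Neither bound grows with the number of edges at $x$.

## 3. Unrestricted changes to the graph

### 3·1. *Sequences of changes*

Now let the graph have a fixed vertex set $V$ of size $p$. A change is the addition or deletion of any one edge, and it is carried out whatever its effect on decomposability.

**Theorem 3.** *There is a deterministic algorithm which, after $O(p^2)$ initialisation on any decomposable graph, processes an arbitrary sequence of changes online with the following guarantees.*

(i) *After every change it reports whether the current graph is decomposable. If so, it supplies a vertex tree and a junction forest in the form of Lemma 1.*

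(ii) *Any $s$ consecutive changes that begin at a decomposable graph, in particular the first $s$ changes, take total time*
$$
O\{sp\log(2+m/p)\},
$$
*where $m$ is the largest number of edges present during those changes.*

(iii) *It uses $O(p)$ words in addition to the adjacency matrix.*

### 3·2. *Design of the algorithm*

We set aside some vertices $x_1,\ldots,x_k$ on a stack, with $x_k$ at the top, and write $U$ for the set of remaining vertices. Two invariants are maintained.

(I1) The subgraph induced by $U$ is decomposable, and we hold a vertex tree of it.

(I2) For each $j\le k$ we hold the number $t_j$ of triangles in the current graph that contain $x_j$ and none of $x_1,\ldots,x_{j-1}$.

Initially the stack is empty. A change to the pair $(a,b)$ is processed in three steps.

*Step* (a). If $a$ and $b$ both lie in $U$, remove $a$ from the vertex tree and place it on the stack. Its counter is the triangle count supplied by Lemma 1(iii).

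*Step* (b). Alter the adjacency matrix. For each common neighbour $c$ of $a$ and $b$, find the least $j$ with $x_j\in\{a,b,c\}$. Increase $t_j$ by one for an addition, or decrease it by one for a deletion.

*Step* (c). While the stack is nonempty, apply Theorem 2 to its top vertex $x_k$, taking $N$ to be the set of neighbours of $x_k$ in $U$ and $e(N)=t_k$. If the test succeeds, move $x_k$ into $U$, update the vertex tree and continue. If it fails, stop and report that the graph is not decomposable. If the stack becomes empty, report that the graph is decomposable and apply Lemma 1(i).

Postponing updates that would violate a property is a device used for planarity by Eppstein et al. (1996). We postpone vertices rather than edges, because decomposability is inherited only by induced subgraphs. The device alone gives no saving on dense graphs, since restoring a vertex at $O(p)$ time per edge can cost order $p^2$. The saving comes from Theorem 2 and the counters.

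The same steps handle an arbitrary proposal in a sampler, such as the hexagon move of § 1·1.

**Corollary.** *Suppose that we hold a vertex tree of a decomposable graph with $m$ edges. Let a proposal change $s$ pairs, each meeting a given set of $\tau\ge1$ vertices. In worst-case time*
$$
O[sp+\tau p\log\{2+(m+s)/p\}]
$$
*we can decide whether the proposed graph is decomposable and, if so, construct its vertex tree. The original state can be restored in $O(p+s)$ time.*

## 4. Computational performance of the method

Consider the following online problem. An $r\times r$ binary matrix $M$ is given, followed by $r$ pairs of binary vectors $(\xi,\eta)$. For each pair we must decide whether $\xi^{\mathrm T}M\eta>0$ before seeing the next. Henzinger et al. (2015) show that their online matrix-vector multiplication conjecture excludes a total time of $O(r^{3-\varepsilon})$ for this problem, for every $\varepsilon>0$.

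**Proposition.** *Let $0<\varepsilon<1$. Suppose that decomposability can be reported after each of an arbitrary sequence of changes to an initially empty graph, with $O(p^2)$ initialisation and amortised time $O(p^{1-\varepsilon})$ per change. Then the online problem above can be solved in time $O(r^{3-\varepsilon})$.*

Thus, if the conjecture holds, the exponent of $p$ in Theorem 3 is optimal.

The bound of Theorem 3 is amortised: a change that ends a long run of non-decomposable graphs may restore many vertices at once. It is always $O(p+m)$ per change, and is of smaller order whenever $m/p\to\infty$. For sequences that never leave the decomposable class it does not improve on the $O(p)$ bound of Ibarra (2008). Our timings cover graph operations only, and exclude listing the members of cliques and evaluating likelihoods.

## Appendix

### *Proof of Theorem 1*

We use the standard observation that $g'$ is decomposable if and only if the following condition holds in $g$.

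(C) Any two vertices of $N$ joined by a path with no interior vertex in $N$ are adjacent.

Indeed, a chordless cycle of length at least four in $g'$ must contain $x$, and removing $x$ leaves a path that violates (C). Conversely, a shortest path violating (C) forms such a cycle with $x$.

Put $N_i=N\cap V_i$. Call $Z\subseteq V_{i-1}$ an *$i$-cut* if it meets every path in $g$ from $v_i$ to $N_{i-1}$, the ends of the path included.

**Lemma A1.** *The least size of an $i$-cut is $h_i$.*

*Proof.* For the upper bound we prove, by induction on $i$, that for every $j\ge i$ some $Z\subseteq V_{i-1}$ with $|Z|\le h_i$ meets all paths from $v_j$ to $N_{i-1}$. For $i=1$ take $Z=\emptyset$.

Suppose that the assertion holds for $i$, and let $j\ge i+1$, with corresponding set $Z$. Then $Z\cup(\{v_i\}\cap N)$ meets all paths from $v_j$ to $N_i$, and has size at most $h_i+I(v_i\in N)$.

For a second choice, let $C$ be the component containing $v_j$ after $V_i$ is removed. Let $Z'$ consist of the vertices of $V_i$ having a neighbour in $C$. This set also meets all paths from $v_j$ to $N_i$. Let $u$ be the earliest vertex of $C$, and let $w\in Z'$. A shortest path from $u$ to $w$ with interior in $C$ is chordless, and any interior vertex would be later than both ends. By (P), $u$ and $w$ are adjacent. Thus $u$ has at least $|Z'|$ neighbours in $V_i$, and the search rule gives $|Z'|\le d(v_{i+1})$. The smaller of the two choices completes the induction.

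For the lower bound we use an induction of the kind employed by Stoer & Wagner (1997) for edge cuts; the link between such orderings and connectivity goes back to Nagamochi & Ibaraki (1992). Let $Z$ be an $i$-cut, and put $z_t=|Z\cap V_{t-1}|$. Divide $U\setminus Z$ into two sides: the set $C$ of vertices reachable from $v_i$ without meeting $Z$, and the rest. No edge joins the two sides, and $C\cap N_{i-1}=\emptyset$.

Call $t$ a *switch* if $v_t\notin Z$ and either $V_{t-1}\subseteq Z$ or the latest vertex of $V_{t-1}\setminus Z$ lies on the side opposite to $v_t$. We claim that $d(v_t)\le z_t$ at every switch. At the first switch this holds because $V_{t-1}\subseteq Z$.

Let $s<t$ be consecutive switches. Each of $v_s,\ldots,v_{t-1}$ lies in $Z$ or on the side opposite to $v_t$, so at most $z_t-z_s$ of them are adjacent to $v_t$. By the search rule, $v_t$ has at most $d(v_s)$ neighbours in $V_{s-1}$. Hence
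$$
d(v_t)\le d(v_s)+z_t-z_s\le z_t,
$$
which proves the claim.

Finally, let $t$ be the last switch with $t\le i$; one exists because $v_i\notin Z$. All of $v_t,\ldots,v_{i-1}$ lie in $C\cup Z$, so those that belong to $N$ lie in $Z$. By (1),
$$
h_i\le d(v_t)+|N\cap\{v_t,\ldots,v_{i-1}\}|\le z_t+(z_i-z_t)=|Z|. \qquad\square
$$

Every $i$-cut contains $P(v_i)\cap N$, so $|P(v_i)\cap N|\le h_i$, with equality exactly when $P(v_i)\cap N$ is itself an $i$-cut. Also
$$
e(N)=\sum_{v_i\in N}|P(v_i)\cap N|.
$$
Therefore $e(N)\le W(N)$, and (2) holds if and only if $P(v_i)\cap N$ is an $i$-cut for every $v_i\in N$. It remains to show that this last condition is equivalent to (C).

Assume the condition, and consider a path between $v_j,v_i\in N$, where $j<i$, with no interior vertex in $N$. It must meet $P(v_i)\cap N$, and can do so only at $v_j$. Thus $v_j$ and $v_i$ are adjacent, and (C) holds.

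Conversely, assume (C), and suppose that $P(v_i)\cap N$ is not an $i$-cut for some $v_i\in N$. Take a shortest path from $v_i$ to $N_{i-1}$ avoiding this set. It is chordless, so by (P) its interior lies in $V_{i-1}$. By minimality its interior then avoids $N$. Condition (C) places its other end in $P(v_i)\cap N$, a contradiction. $\square$

### *Proof of Lemma 1*

(i) By (J), the sets $B(v)$, arranged on the vertex tree, have the junction property. Every clique equals $B(u)$ for its latest vertex $u$. If $B(v)$ is properly contained in $B(u)$, then (J) shows that the child $w$ of $v$ on the path to $u$ has $P(w)=B(v)$. Hence $B(v)$ fails to be a clique exactly when $v$ has a child $w$ with $d(w)=d(v)+1$.

Merge each such $v$ with one such child. Each merged chain is an increasing sequence of sets ending in a clique, and merging preserves the junction property. Deleting the root and the links with empty intersection, namely those from a vertex with $d(v)=0$ to its parent, leaves a junction forest.

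(ii) Regard the root as numbered, and call an unnumbered vertex available if its parent is numbered. Repeatedly number an available vertex with the largest value of $d$. Ancestors precede descendants, so by (J) the sets $P(v)$ do not change.

At any stage, let $w$ be unnumbered, and let $u$ be the available vertex on the path from $w$ to the root. By (J), every numbered neighbour of $w$ lies in $P(u)$. An available vertex $u$ has exactly $d(u)$ numbered neighbours. Our choice therefore obeys the search rule.

Keep the available vertices in lists indexed by $d$. Children of the root have $d=0$, and by (3) a child of $u$ has $d\le d(u)+1$. A pointer to the highest nonempty list thus rises by at most one per step, and moves $O(p)$ times in all.

(iii) Classifying triangles by their latest vertex shows that the number containing $a$ is
$$
\binom{d(a)}2+\sum_{v:\,a\in P(v)}\{d(v)-1\}.
$$
To remove $a$, retain the order of the other vertices, reduce $d(v)$ by one whenever $a\in P(v)$, and give the children of $a$ the parent $\pi(a)$. For such a child $v$ we have $P(v)\setminus\{a\}\subseteq P(a)\subseteq B\{\pi(a)\}$, so (3) is preserved. $\square$

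### *Proof of Theorem 2*

Apply Lemma 1(ii), compute (1) and test (2), all in $O(p)$ time. Suppose that the test succeeds, so that (C) holds. Write $\kappa(v)=|P(v)\cap N|$. By Theorem 1, $\kappa(v_i)=h_i$ for $v_i\in N$, so $\kappa$ is known on $N$. We first identify the parts of the tree that must be reordered, and then construct the new tree.

*Trails.* Call $v\in U$ *open* if $P(v)\not\subseteq N$, that is, if $\kappa(v)<d(v)$. Children of the root are not open. For an open vertex $q\in N$, define its *trail* to be the tree path
$$
u_0,u_1,\ldots,u_L=q
$$
descending from the nearest ancestor $u_0$ of $q$ that is not open.

For $j\ge1$, the nonempty set $P(u_j)\setminus N$ lies in both $B(u_{j-1})$ and $B(u_j)$. The complete sets $B(u_j)\setminus N$, for $0\le j\le L$, are therefore nonempty and lie in a single component $D$ of the subgraph induced by $U\setminus N$. Since $P(u_0)\subseteq N$, it follows that $u_0\in D$.

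Moreover, $u_0$ is the earliest vertex of $D$. Otherwise (P), applied to a chordless path in $D$ from the earliest vertex to $u_0$, would give $u_0$ an earlier neighbour outside $N$.

Each vertex of $B(u_j)\cap N$ has a neighbour in $D$, as does $q$. Hence $B(u_j)\cap N\subseteq B(q)$ by (C). Together with (J) and (3), this gives
$$
B(u_j)\cap N=P(u_{j+1})\cap N\qquad(0\le j<L). \tag{A1}
$$
Consequently $\kappa(u_j)=\kappa(u_{j+1})-I(u_j\in N)$. We can thus trace the trail upwards from $q$ in $O(L)$ time, stopping when $\kappa=d$.

Suppose that the trails of $q$ and $q'$ meet, with $q$ earlier than $q'$. They have the same component $D$, and hence the same starting vertex. By (C), $q$ and $q'$ are adjacent, so $q$ is an ancestor of $q'$. The trail of $q$ is therefore an initial part of the trail of $q'$.

It follows that the maximal trails are disjoint and contain all open vertices of $N$. They are found in $O(p)$ time by scanning $N$ in decreasing order and tracing from each open vertex not yet covered. From now on, a trail means a maximal trail.

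We need one further fact.

(T) If $v$ lies in $N$ or on a trail, and $w\in P(v)\setminus N$, then $v$ and $w$ lie on the same trail.

To see this, note that $v$ is open, so in either case it lies on a trail. If its ancestor $w$ were not on that trail, (J) would give $w\in P(u_0)\subseteq N$.

*The new numbering.* Consider a trail $u_0,\ldots,u_L=q$. For $w=u_s\notin N$, let $\ell(w)$ be the largest $j$ with $w\in B(u_j)$. By (J),
$$
w\in B(u_j)\quad\text{if and only if}\quad s\le j\le\ell(w). \tag{A2}
$$
Let $A_j$ consist of the vertices $w\notin N$ of this trail with $\ell(w)=j$, and put $K_j=B(u_j)\setminus A_j$. By (A1), (A2) and (T),
$$
K_j=P(u_{j+1})\quad(j<L),\qquad K_L=B(q)\cap N. \tag{A3}
$$
The set $A_L$ is nonempty, because $q$ is open. Let $F$ be the set of vertices of $U\setminus N$ that lie on no trail.

Number $g'$ as follows. Place $x$ first, and then $N$ in its old order. Next, for each trail in turn, place $A_L,A_{L-1},\ldots,A_0$, with any order inside each set. Finally place $F$ in its old order. Primes will refer to this numbering. For each kind of vertex we determine $P'$ and an earlier parent satisfying (3). To begin, $P'(x)=\emptyset$ and $\pi'(x)=0$.

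*Vertices of $N$.* For $v\in N$, the set $P'(v)=\{P(v)\cap N\}\cup\{x\}$ is complete, and $d'(v)=\kappa(v)+1$. Let $\pi'(v)$ be the nearest proper ancestor of $v$ belonging to $N$, or $x$ if there is none. Property (J) gives (3).

*Vertices of a trail outside $N$.* For $w\in A_j$ we claim that
$$
P'(w)=K_j\cup\{\text{members of }A_j\text{ placed before }w\}. \tag{A4}
$$
The right-hand side lies in the complete set $B(u_j)$, which contains $w$. Members of $K_j$ either belong to $N$ or lie on this trail with $\ell>j$, so they precede $w$. This proves one inclusion.

For the other, let $y\in P'(w)$. Then $y\ne x$, and $y$ lies in $N$ or on a trail. By (T), the later of $y$ and $w$ in the old numbering is a vertex $u_i$ of the trail of $w$. Both belong to $B(u_i)$, so $i\le j$. If $y\in N$, then (A1) gives $y\in B(u_j)$. If $y\notin N$, then $y$ lies on the same trail by (T), and $\ell(y)\ge j$ because $y$ is placed before $w$; now (A2) gives $y\in B(u_j)$. This proves (A4).

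Thus $P'(w)$ is complete, and its size is known, since $|K_j|=d(u_j)+1-|A_j|$. For the last member $w$ of $A_j$ we have $B'(w)=B(u_j)$.

Define $\phi(u_j)$ to be the last member of $A_i$, where $i$ is the least index with $i\ge j$ and $A_i\ne\emptyset$. Whenever $A_j$ is empty, (A3) gives $B(u_j)\subseteq B(u_{j+1})$. Hence
$$
B(u)\subseteq B'\{\phi(u)\} \tag{A5}
$$
for every $u$ on the trail.

If $w$ is not first in $A_j$, let $\pi'(w)$ be its predecessor in $A_j$. If $w$ is first, let $\pi'(w)=\phi(u_{j+1})$ when $j<L$, and $\pi'(w)=q$ when $j=L$. In each case the parent precedes $w$, and (3) follows from (A3)–(A5).

*Vertices of $F$.* Put $\phi(u)=u$ for the root and for every $u\in U$ on no trail. By (T), a vertex $v\in F$ has no later neighbour, in the old numbering, that lies in $N$ or on a trail. Therefore $P'(v)=P(v)$, and (A5) holds on $F$. A vertex $u\in N$ on no trail is not open, so $B'(u)=B(u)\cup\{x\}$. Thus (A5) holds for every $u$.

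For $v\in F$, set $d'(v)=d(v)$ and $\pi'(v)=\phi\{\pi(v)\}$. This parent is the root or precedes $v$, and (3) follows from (A5). We have now constructed a vertex tree of $g'$.

*Running time.* Once the values $\ell(w)$ are known, the construction needs only bucket sorting and a constant number of passes through the tree and the trails. These take $O(p)$ time.

For $w=u_s\notin N$, put $r_w=\ell(w)-s$, and put $r_w=0$ for all other vertices. By (A2), doubling followed by bisection finds $\ell(w)$ with $O\{\log(2+r_w)\}$ membership tests. The integer $r_w$ counts the later neighbours of $w$ on its trail, so $\sum_w r_w\le m$. Padding the sum to $p$ terms and using concavity, we obtain
$$
\sum_w\log(2+r_w)\le p\log(2+m/p). \qquad\square
$$

### *Proofs of Theorem 3 and the Corollary*

The adjacency matrix and an initial vertex tree are built in $O(p^2)$ time by maximum cardinality search. We also store the position of each stacked vertex.

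Step (a) preserves (I1) and (I2) by Lemma 1(iii); placing a vertex on top of the stack does not alter the meaning of the existing counters. After this step at least one of $a,b$ is on the stack, so Step (b) does not change the subgraph induced by $U$. The triangles created or destroyed are exactly the sets $\{a,b,c\}$ examined in Step (b), and each is counted by the counter with the least relevant index. Both invariants therefore persist.

In Step (c), (I2) gives $t_k=e(N)$, so Theorem 2 applies. A successful insertion preserves both invariants. A failed test shows that the subgraph induced by $U\cup\{x_k\}$ is not decomposable, and hence that the whole graph is not. If the stack becomes empty, (I1) and Lemma 1(i) supply the required output. This proves part (i), and shows that the stack is empty at the end of a change exactly when the graph is decomposable.

Apart from successful insertions, each change costs $O(p)$, since it involves at most one failed test. Each change places at most one vertex on the stack. Hence $s$ changes beginning with an empty stack cause at most $s$ successful insertions, and Theorem 2 gives part (ii). The tree, stack, counters and working arrays occupy $O(p)$ words, which gives part (iii).

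For the Corollary, save a copy of the vertex tree and place the $\tau$ given vertices on the stack, one at a time, as in Step (a). Perform Step (b) for all $s$ pairs, and then perform Step (c) once. There are at most $\tau$ insertions, each into a graph with at most $m+s$ edges. To restore the original state, empty the stack, reinstate the saved tree and reverse the changes to the matrix. $\square$

### *Proof of the Proposition*

Take $p=2r+2$ vertices $z,c_1,\ldots,c_r,x,y_1,\ldots,y_r$. Make $\{z,c_1,\ldots,c_r\}$ complete, join $x$ to $z$, and join $y_i$ to $c_j$ exactly when $M_{ij}=1$. This takes $O(r^2)$ changes. On receiving $(\xi,\eta)$, use at most $2r$ changes to make $x$ adjacent to $y_i$ exactly when $\xi_i=1$, and to $c_j$ exactly when $\eta_j=0$.

If $\xi_i=M_{ij}=\eta_j=1$ for some $i,j$, then $x,y_i,c_j,z$ is a chordless cycle. Otherwise, whenever $y_i$ is adjacent to $x$, so is every $c_j$ adjacent to $y_i$, and the numbering $z,c_1,\ldots,c_r,x,y_1,\ldots,y_r$ is perfect. Thus the graph is decomposable if and only if $\xi^{\mathrm T}M\eta=0$. All $r$ pairs are answered using $O(r^2)$ changes, in total time $O(r^{3-\varepsilon})$. $\square$
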